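# The Simple Random Walk Is an Optimal Crawler for Almost Every Graphlet

Claude

*Autonomous unpublished manuscript*

## Abstract

Many networks can be explored only through an API that returns the neighbor list of a known node, and their graphlet counts are usually estimated by random walks. We ask how many API calls this task requires. For a graphlet $H$ occurring $t$ times in a graph with $m$ edges and mixing time $\tau$, we define a quantity $Q_H(m,t,\tau)$ by explicit linear programs. We prove that $O(Q_H)$ steps of the simple random walk, with a constant number of restarts, estimate the count of any graphlet to any fixed relative error. The estimator multiplies statistics of at most three consecutive nodes, whatever the size of $H$. We also prove that every adaptive crawler needs $\Omega(Q_H)$ calls for every clique, every cycle, and all but a vanishing fraction of the $k$-node graphlets as $k$ grows. The optimal cost is not always linear in $\tau$. Over polynomial ranges of the parameters, it grows as $\tau^{1/3}$ for the 5-cycle and is independent of $\tau$ for the 5-clique.

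## 1. Introduction

The frequencies of small connected induced subgraphs, called graphlets, are a standard summary of a network. For an online social network they must be estimated from a crawl, whose cost is the number of API calls. Chen, Li, Wang and Lui [9] proposed a general family of such estimators. They walk on the graph $G^{(d)}$ of connected $d$-node subgraphs and read a $k$-node sample from each window of $k-d+1$ consecutive states. Their experiments favor small $d$, and their sample size bound is linear in the mixing time of the walk.

**Research Problem.** These findings raise three questions. How many calls are necessary? Can another walk, or an arbitrary adaptive crawler, beat the walk on $G$ itself? Must the cost be proportional to the mixing time?

**Challenges.** A rare graphlet seldom fills a window of consecutive steps, although the crawl as a whole may reveal many of its copies. These copies overlap, and a slowly mixing walk visits them in clusters. Discarding steps until the samples are independent loses a factor $\tau$, which turns out to be too much. Lower bounds have their own difficulty, since an induced copy can be concealed by an extra edge as well as by a missing one.

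### 1.1 Related Works and Existing Problems

Random walk estimators were developed in [9, 20]. Chen and Lui [10] observed that one node of a copy can be read from the neighbor lists without being visited. Bressan [8] gave nearly tight bounds on the mixing time of the walk on connected subgraphs. These works do not compare their walks with arbitrary crawlers.

Sublinear algorithms usually assume independent random nodes or edges. Eden, Ron and Seshadhri [12] treated cliques. With random edges, any subgraph can be counted with $\tilde O(m^\rho/t)$ degree, neighbor and pair queries [3, 13], where $\rho$ is its fractional edge cover number. Simulating each random edge by a walk gives a crawler of cost $\tilde O(\tau m^\rho/t)$.

Two lines of work are closest to ours. Tětek and Thorup [18] showed that, with whole neighbor lists and random edges, triangle counting costs $\tilde\Theta(m/t^{2/3})$. See also [15] for independently sampled neighborhoods. Bera and Seshadhri [6] counted triangles from a single seed and suggested that a linear dependence on $\tau$ is necessary. Their approach was extended to cliques and near-cliques in [5]. We know of no published matching bounds in $m$, $t$ and $\tau$ for larger graphlets.

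### 1.2 Our Contributions

**Product framework.** We cut the graphlet into paths of at most three nodes, sample each path with its own walk on $G$, and multiply the weights. We control the covariances by routing flows along the edges of the copies. This gives an $O(Q_H)$ bound for every graphlet (Theorem 3), and a bound for concentrations (Corollary 4).

**Optimality among all crawlers.** We prove a matching lower bound, with no logarithmic loss, for cliques, cycles, the diamond and almost all graphlets (Theorem 7). For these, no choice of $d$ and no adaptive strategy improves on $d=1$ by more than a constant factor in the worst case.

**The price of slow mixing.** We evaluate $Q_H$ in closed form in several cases (Table 1). The exponent of $\tau$ can be $1$, $1/3$ or $0$.

Several ingredients are borrowed:

- Window weights come from [9]. Summing over all ways to produce a copy follows their corresponding state sampling and the balance heuristic of [19].
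- The decomposition into edges and odd cycles, with a degree threshold on the cycles, comes from [3, 13].
- Bounding subgraph counts by entropy and attaining the bounds by blow-ups goes back to [2, 14].
- Lower bounds for crawlers that hide structure behind a bottleneck appear in [11].

Section 2 gives definitions, Section 3 the estimator, and Section 4 the lower bound. Section 5 evaluates the bounds and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminary

### 2.1 Notations and Definitions

The graph $G=(V,E)$ is simple and connected, with $m$ edges, degrees $d_v$ and maximum degree $\Delta$. The graphlet $H$ is a connected graph on $[k]$, where $k\ge3$. Implicit constants depend only on $k$, and logarithms are to base 2.

An *embedding* is an injection $\phi:[k]\to V$ such that $\phi_i\phi_j\in E$ if and only if $ij\in E(H)$. We write $\phi_A$ for its restriction to $A$, and $\mathcal F$ for the set of all embeddings. The count of $H$ is $C_H=|\mathcal F|/|\mathrm{Aut}(H)|$. Its concentration is $C_H/C^k$, where $C^k$ is the sum of the counts of all $k$-node graphlets.

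**Problem definition.** A *crawler* is a randomized algorithm that starts from a seed node. In one call it obtains the neighbor list of any node whose identifier it has seen. It is given $m$, an upper bound $\tau$ on the mixing time, a threshold $t$ and an accuracy $\epsilon$. With probability at least $2/3$ it must return $\hat t$ with

$$\big|\hat t-|\mathcal F|\big|\le\epsilon\max\{t,|\mathcal F|\}.\tag{1}$$

The error is thus relative whenever there are at least $t$ embeddings.

**Definition 1.** Let $1\le Q\le m$ and $\tau\ge1$ be real, and put $M=m/Q$. For $S\subseteq[k]$, let $B_S(m,Q,\tau)$ be the maximum of $\prod_i s_i$ over reals $s_i\ge1$ such that every edge $ij$ of $H$ obeys its *cap*:

$$s_is_j\le\begin{cases}m&\text{if neither endpoint is in }S,\\ M&\text{if exactly one endpoint is in }S,\\ \tau M&\text{if both endpoints are in }S.\end{cases}\tag{2}$$

Put $B=\max_{|S|\ge2}B_S$.

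In the variables $\log s_i$ this is a linear program. Informally, node $i$ is replaced by $s_i$ clones, and the part $S$ is hidden in one of $Q$ possible places. Each place can afford $M$ edges to the rest of the graph. Behind them, the mixing time allows $\tau M$ edges.

By LP duality, $B(m,\tau,\tau)=m^\rho$. Also $|\mathcal F|=O(m^\rho)$ for every graph [2, 14]. For $1\le\tau\le m$ and $1\le t\le m^\rho$, define

$$Q_H(m,t,\tau)=\max\{Q\in[\tau,m]: B(m,Q,\tau)\ge t\}.\tag{3}$$

**Lemma 1.** *Let $K\ge1$.*

*(a) If $Q\ge K$, then $B(m,Q/K,\tau)\ge K\,B(m,Q,\tau)$.*

*(b) If $Q\le m/K$ and $\tau\ge K$, then $B(m/K,Q,\tau/K)\ge K^{-2k}B(m,Q,\tau)$.*

*Proof.* For (a), multiply $s_i$ by $K$ for one $i\in S$. For (b), the caps shrink by a factor of at most $K^2$ and remain at least 1. So replace each $s_i$ by $\max\{1,s_i/K^2\}$. ∎

### 2.2 Random Walk and Markov Chain

We use the lazy simple random walk, which stays in place with probability $1/2$. Its transition matrix $P$ has nonnegative spectrum and is reversible with respect to $\pi(v)=d_v/2m$. The mixing time is the least number of steps after which the variation distance to $\pi$ is at most $1/8$ from every start. After $b\tau$ steps this distance is at most $4^{-b}$, and the second eigenvalue $\gamma$ satisfies $\gamma^\tau\le1/4$ [16, Chapters 4 and 12].

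A *window* is a block of consecutive positions of the walk. In stationarity, a window equals a given path of one, two or three nodes with probability

$$\pi_e(u)=\frac{d_u}{2m},\qquad \pi_e(u,v)=\frac1{4m},\qquad \pi_e(u,v,w)=\frac1{8m\,d_v}.\tag{4}$$

Consider a stationary walk with exactly $Q$ windows of length $l\le3$. For a path $a$ with $l$ nodes, put

$$\xi(a)=\frac{\text{number of windows equal to }a}{Q\,\pi_e(a)}.$$

Then $\mathbb E\,\xi(a)=1$.

## 3. General Framework

### 3.1 Basic Idea

**Definition 2.** A *plan* $\Pi$ is a collection of disjoint paths of $H$, called *parts*, that covers all nodes of $H$ except possibly one. Each part has one, two or three nodes and a fixed direction. A *batch* for $\Pi$ consists of an independent stationary walk for each part $A$, with $Q$ windows of length $|A|$.

Writing $\xi^A$ for the variables of the walk assigned to $A$, define

$$w_\Pi(\phi)=\prod_{A\in\Pi}\xi^A(\phi_A),\qquad Z_\Pi=\sum_{\phi\in\mathcal F}w_\Pi(\phi).\tag{5}$$

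Then $\mathbb E\,w_\Pi(\phi)=1$ and $\mathbb E Z_\Pi=|\mathcal F|$. The crawler can compute all these weights. If $w_\Pi(\phi)>0$, at most one node of $\phi$ is unvisited, so the lists already obtained reveal that node and every adjacency within $\phi$.

***Example:*** For the 5-clique, the plan $\{(1,2),(3),(4)\}$ combines every edge traversed by one walk with every node of a second walk and every node of a third. The fifth node is read from the intersection of four lists.

### 3.2 Second Moment Bound

The variance of $Z_\Pi$ can be large, and different embeddings may need different plans. Our main lemma says that every sufficiently large family has a constant fraction on which one plan works.

**Lemma 2.** *There is a constant $\kappa=\kappa(k)\ge1$ with the following property. Let $Q\le m$ be a positive integer, and put*

$$\beta=\kappa\min\big\{B(m,Q,\tau),\ \tau M\max(\Delta,\tau M)^{k-2}\big\}.$$

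*For every $\mathcal E\subseteq\mathcal F$ with $|\mathcal E|>\beta$, there are a plan $\Pi$ and a subfamily $\mathcal E'\subseteq\mathcal E$ with $|\mathcal E'|\ge|\mathcal E|/\kappa$ and*

$$\mathbb E\Big(\sum_{\phi\in\mathcal E'}w_\Pi(\phi)\Big)^2\le\kappa|\mathcal E'|^2.$$

The proof is in Appendix A.

### 3.3 Estimator

The crawler does not know which plan suits which embedding. It therefore tries all plans, discards batches whose total weight exceeds a cutoff $T$, and measures the resulting bias by simulation.

A batch *planted at $\phi$* is generated as follows. For each part $A$, put $\phi_A$ in a uniformly chosen one of the $Q$ windows, and extend it forward and backward by independent walks. Denote an ordinary batch by $\omega$ and a planted one by $\omega^\phi$. By reversibility, every function $f$ of the batch satisfies

$$\mathbb E[w_\Pi(\phi)f(\omega)]=\mathbb E f(\omega^\phi).\tag{6}$$

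Let $J=O(1)$ be the number of plans, and put

$$\theta_\Pi(\phi)=\Pr[Z_\Pi(\omega^\phi)\le T],\qquad \theta(\phi)=\sum_\Pi\theta_\Pi(\phi).$$

**Algorithm 1.** The inputs are $Q$, $t$ and $\epsilon$. Let $n$ be a sufficiently large constant times $\epsilon^{-2}$.

1. Draw a sufficiently large constant number of batches for every plan. Let $Z_{\max}$ be the largest total weight, and set $T=4\kappa\max\{t,2\kappa Z_{\max}\}$.
2. Perform $n$ independent trials:
   - Choose a uniform plan $\Pi$ and draw a batch. If $Z_\Pi\le T$, select at most one embedding, choosing $\phi$ with probability $w_\Pi(\phi)/T$. If none is selected, score 0.
   - If $\phi$ is selected, draw $n$ batches planted at $\phi$ for every plan. Let $\hat\theta$ be the number of them with total weight at most $T$, divided by $n$. Score $JT/\max\{\hat\theta,1/2\}$.
3. Return the average score.

**Bound on sample size.**

**Theorem 3.** *Let $H$ be any graphlet, and let $1\le\tau\le m$, $1\le t\le m^\rho$ and $0<\epsilon<1$. The guarantee (1) can be met with*

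$$O\big(\epsilon^{-5}\,Q_H(m,t,\tau)\big)$$

*API calls. It suffices to run Algorithm 1 with $Q=\lceil4\kappa Q_H/\epsilon\rceil$, or to read the whole graph if this number exceeds $m$.*

**Corollary 4.** *Suppose that $|\mathcal F|\ge t$ and that a lower bound $t_0\ge1$ on $C^k$ is given. With probability at least $2/3$, the concentration of $H$ can be estimated within a factor $1\pm\epsilon$ using*

$$O\Big(\epsilon^{-5}\big(Q_H(m,t,\tau)+\tau m/t_0^{1/(k-1)}\big)\Big)$$

*API calls.*

***Remarks:*** The proofs are in Appendix B. The bounds count every step of every walk, including burn-in. For fixed $k$, the local computation is polynomial in the amount of data read. The second term in Corollary 4 is $\tau$ times the cost of counting stars from random edges [1].

## 4. Optimality of the Framework

A *fractional perfect matching* assigns nonnegative weights to edges so that the weights at each node sum to 1. The *diamond* is the 4-clique with one edge removed.

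**Definition 3.** A graphlet $H$ is *generic* if the following hold.

- (G1) Any two nodes have at least two common neighbors.
- (G2) For any two nodes, the other nodes adjacent to exactly one of them induce a graph that is not 4-colorable.
- (G3) $H$ has a fractional perfect matching. So does the graph left after deleting any two nonadjacent nodes and all their neighbors.

**Lemma 5.** *The fraction of $k$-node graphlets that are generic tends to 1 as $k\to\infty$.*

The next definition makes the informal reading of (2) precise.

**Definition 4.** Let $1\le\tau\le Q\le m$. A *hiding scheme* for $(m,Q,\tau)$ is a graph $F$ with disjoint, possibly empty node sets $U_1,\dots,U_q$, where $Q\le q=O(Q)$, such that:

- $F$ has $O(m)$ edges, no isolated node and no embedding of $H$.
- For each $y$, adding new nodes to $U_y$ and then adding or deleting $O(\tau M)$ edges inside $U_y$ gives a graph $F_y$ with at least $B(m,Q,\tau)$ embeddings.

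**Lemma 6.** *Cliques, cycles, the diamond and generic graphlets have hiding schemes for all $1\le\tau\le Q\le m$.*

**Theorem 7.** *Let $H$ be a clique, a cycle, the diamond or a generic graphlet. There is a constant $K=K(k)$ such that, whenever $K\le\tau\le m$, $1\le t\le(m/K)^\rho$ and $\epsilon<1/2$, every crawler satisfying (1) needs*

$$\Omega\big(Q_H(m,t,\tau)\big)$$

*API calls in the worst case. This holds even for distinguishing graphs with no embedding from graphs with at least $t$.*

***Remarks:*** The proofs are in Appendix C. For fixed $\epsilon$, Theorems 3 and 7 determine the complexity up to a constant factor. The last sentence of Theorem 7 makes the lower bound apply to concentrations too.

## 5. Evaluation of the Bounds

Table 1 is derived in Appendix D. All its rows are covered by Theorem 7.

**Table 1.** $Q_H(m,t,\tau)$ is the smaller of $m$ and the entry shown.

| Graphlet | Optimal number of API calls |
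|---|---|
| Triangle | $\tau m/t^{2/3}$ |
| 4-cycle, diamond, 4-clique | $\tau m/t^{1/2}$ |
| $k$-clique, $k\ge5$ | $\max\{\tau m/t^{2/k},\ \min(m/t^{1/(k-2)},\ \sqrt{m^{k/2}/t})\}$ |
| 5-cycle | $\max\{\tau m/t^{2/5},\ \min(\tau^{1/3}m^{5/3}/t^{2/3},\ m^{3/2}/t^{1/2})\}$ |

**Effect of the mixing time.** For triangles the dependence is linear, as suggested in [6]. For the 5-cycle with $t=m^2$, the cost is $\Theta((\tau m)^{1/3})$ up to $\tau=m^{1/5}$. For the 5-clique with $t=m^{3/2}$, it is $\Theta(\sqrt m)$ up to $\tau=m^{1/10}$.

**Comparison with competing methods.** Lemma 1(a) gives $Q_H\le\tau m^\rho/t$. For fixed $\epsilon$, our bound is therefore never worse than the one obtained from [3, 13]. For cliques with $k\ge4$, bounded $\tau$ and $t\ge m^{k/2-1}$, it is the square root of that bound. In the 5-clique example above, the earlier bound is not sublinear at all. These gains use whole neighbor lists, which the API of [9] supplies and the queries of [3, 13] do not.

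## 6. Conclusion

For almost every graphlet, the simple random walk attains the optimal worst-case cost of crawling, as a function of the graph size, the count and the mixing time. We do not claim that $Q_H$ is tight for graphlets outside Theorem 7, such as stars and paths. The results assume that $m$ and a bound on the mixing time are known. We have not optimized the dependence on $k$ or $\epsilon$, and we have not tested the estimator experimentally.

## References

[1] M. Aliakbarpour, A. S. Biswas, T. Gouleakis, J. Peebles, R. Rubinfeld, A. Yodpinyanee. Sublinear-time algorithms for counting star subgraphs via edge sampling. *Algorithmica*, 2018.

[2] N. Alon. On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel J. Math.*, 1981.

[3] S. Assadi, M. Kapralov, S. Khanna. A simple sublinear-time algorithm for counting arbitrary subgraphs via edge sampling. *ITCS*, 2019.

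[4] M. L. Balinski. Integer programming: methods, uses, computations. *Management Science*, 1965.

[5] S. K. Bera, J. Choudhari, S. Haddadan, S. Ahmadian. DeMEtRIS: Counting (near)-cliques by crawling. *WSDM*, 2023.

[6] S. K. Bera, C. Seshadhri. How to count triangles, without seeing the whole graph. *KDD*, 2020.

[7] B. Bollobás. *Random Graphs*, 2nd ed. Cambridge University Press, 2001.

[8] M. Bressan. Efficient and near-optimal algorithms for sampling small connected subgraphs. arXiv:2007.12102. Short version in *STOC*, 2021.

[9] X. Chen, Y. Li, P. Wang, J. C. S. Lui. A general framework for estimating graphlet statistics via random walk. *PVLDB*, 2016.

[10] X. Chen, J. C. S. Lui. Mining graphlet counts in online social networks. *ICDM*, 2016.

[11] F. Chierichetti, S. Haddadan. On the complexity of sampling vertices uniformly from a graph. *ICALP*, 2018.

[12] T. Eden, D. Ron, C. Seshadhri. On approximating the number of $k$-cliques in sublinear time. *STOC*, 2018.

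[13] H. Fichtenberger, M. Gao, P. Peng. Sampling arbitrary subgraphs exactly uniformly in sublinear time. *ICALP*, 2020.

[14] E. Friedgut, J. Kahn. On the number of copies of one hypergraph in another. *Israel J. Math.*, 1998.

[15] J. M. Klusowski, Y. Wu. Counting motifs with graph sampling. *COLT*, 2018.

[16] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[17] L. Lovász, M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[18] J. Tětek, M. Thorup. Edge sampling and graph parameter estimation via vertex neighborhood accesses. *STOC*, 2022.

[19] E. Veach, L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

[20] P. Wang, J. C. S. Lui, B. Ribeiro, D. Towsley, J. Zhao, X. Guan. Efficiently estimating motif statistics of large networks. *ACM TKDD*, 2014.

## Appendix A. Proof of Lemma 2

Write $\|Y\|=(\mathbb EY^2)^{1/2}$. Let $r_0=k2^k$, and let $\eta=\eta(k)\in(0,1)$ be a small constant, fixed in A.2. Put

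$$\lambda=\log(2/\eta),\qquad \mu=\log M,\qquad \bar\mu=\log(\tau M).$$

### A.1 Covariances along one walk

**Lemma 8.** *Let $a$ range over the paths of $G$ with $l$ nodes, for a fixed $l\le3$. Let $(u,v)$ range over ordered pairs of adjacent nodes. For all real coefficients,*

$$\Big\|\sum_a c_a(\xi(a)-1)\Big\|^2\le O(\tau/Q)\sum_a\frac{c_a^2}{\pi_e(a)},\tag{7}$$

$$\Big\|\sum_{(u,v)}c_{uv}(\xi(u)-\xi(v))\Big\|^2\le16M\sum_{(u,v)}c_{uv}^2.\tag{8}$$

*Proof.* The left side of (7) is the variance of the average of $f(a)=c_a/\pi_e(a)$ over the $Q$ windows, where $f=0$ on windows that are not paths. Consider two windows at lag $s\ge l-1$. Conditioning on the last node of the first and the first node of the second bounds their covariance by $\gamma^{s-l+1}\operatorname{Var}f$. At smaller lags the covariance is at most $\operatorname{Var}f$. Since $\sum_s\gamma^s=O(\tau)$, this gives (7).

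The sum in (8) is the average along the walk of the mean-zero function

$$f=\sum_{(u,v)}c_{uv}\Big(\frac{\mathbf 1_u}{\pi(u)}-\frac{\mathbf 1_v}{\pi(v)}\Big).$$

Let $g=\sum_{s\ge0}P^sf$. As the spectrum is nonnegative, the second moment of this average is at most $(2/Q)\langle f,g\rangle_\pi$. From the definition of $f$, and from $f=g-Pg$, we get

$$\langle f,g\rangle_\pi=\sum_{(u,v)}c_{uv}(g(u)-g(v))=\frac1{8m}\sum_{(u,v)}(g(u)-g(v))^2.$$

Cauchy–Schwarz now gives $\langle f,g\rangle_\pi\le8m\sum c_{uv}^2$. ∎

Inequality (8) contains no factor $\tau$, and this is the source of the savings.

Call a positive function $\sigma$ on the paths with $l$ nodes a *rate* if the variables of the walk can be split as $\xi(a)=\alpha(a)+\zeta(a)$, with

$$\|\zeta(a)\|=O(1),\qquad \Big\|\sum_a c_a\alpha(a)\Big\|^2=O\Big(\sum_a\frac{c_a^2}{\sigma(a)}\Big)\quad\text{for all }c.\tag{9}$$

By (4) and (7), taking $\zeta=1$, the following are rates:

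$$\sigma_0(v)=\frac{d_v}{\tau M},\qquad\sigma(u,v)=\frac1{\tau M},\qquad\sigma(u,v,w)=\frac1{\tau Md_v}.$$

We improve the rate of single nodes recursively. Let $\sigma_{r+1}(v)$ be the maximum of $\sigma_r(v)$ and all numbers $1/(M\max_up(u))$, where $p$ is a probability distribution on the neighbors of $v$ with $p\le\sigma_r/\eta$.

**Lemma 9.** *Each $\sigma_r$ with $r\le r_0$ is a rate.*

*Proof.* We use induction, with a bounded number of steps. Where $\sigma_{r+1}(v)=\sigma_r(v)$, keep the old splitting. Elsewhere, let $p_v$ attain the maximum and put

$$\alpha'(v)=\sum_up_v(u)(\xi(v)-\xi(u)),\qquad\zeta'(v)=\sum_up_v(u)\xi(u).$$

Since $\sum_up_v(u)^2/\sigma_r(u)\le1/\eta$, the induction hypothesis gives $\|\zeta'(v)\|=O(1)$. Summing over the changed nodes, (8) gives

$$\Big\|\sum_vc_v\alpha'(v)\Big\|^2\le16M\sum_vc_v^2\sum_up_v(u)^2\le16\sum_v\frac{c_v^2}{\sigma_{r+1}(v)}.$$

The triangle inequality combines the changed and unchanged nodes. ∎

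### A.2 Typical embeddings

For $\phi\in\mathcal E$ and $A\subseteq[k]$, let $e(A)$ be the number of members of $\mathcal E$ that agree with $\phi$ on $A$. Suppressing $\phi$ in the notation, put

$$h(A\mid D)=\log\frac{e(D)}{e(A\cup D)},\qquad \delta_i=\log d_{\phi_i},\qquad g_i^r=\log\frac1{\sigma_r(\phi_i)},$$

and $h(A)=h(A\mid\emptyset)$. The function $h$ is nonnegative and obeys the chain rule, and $h([k])=\log|\mathcal E|$.

Call $\phi$ *typical* if the following hold for all $D'\subseteq D\subseteq[k]$, all $A$ disjoint from $D$, all $j\notin D$, all neighbors $i\in D$ of $j$ in $H$, and all $r<r_0$.

- (T1) $h(j\mid D)\le\delta_i+\lambda$.
- (T2) $h(j\mid D)\le\log m-\delta_j+\lambda$.
- (T3) $h(A\mid D)\le h(A\mid D')+\lambda$.
- (T4) If $h(j\mid D)\ge g_j^r$, then $g_i^{r+1}+h(j\mid D)\le\mu+\lambda$.

**Lemma 10.** *For small enough $\eta$, at least half of $\mathcal E$ is typical.*

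*Proof.* Let $\phi$ be uniform in $\mathcal E$. The number of conditions depends only on $k$, so it suffices to show that each fails with probability at most $\eta$.

Given $\phi_D$, the observed value of $\phi_A$ has probability $2^{-h(A\mid D)}$. Hence any probability distribution $\nu$ determined by $\phi_D$ satisfies $\mathbb E[\nu(\phi_A)2^{h(A\mid D)}]\le1$. By Markov's inequality, with probability at least $1-\eta$,

$$h(A\mid D)\le\log(1/\nu(\phi_A))+\log(1/\eta).$$

For (T1), take $\nu$ uniform on the neighbors of $\phi_i$. For (T2), take $\nu=\pi$. For (T3), take the law of $\phi_A$ given $\phi_{D'}$.

For (T4), condition on $\phi_D$ and let $p$ be the law of $\phi_j$. It is supported on the neighbors of $\phi_i$. The premise says that $\phi_j$ lies in $\Lambda=\{v:0<p(v)\le\sigma_r(v)\}$, so we may assume $p(\Lambda)\ge\eta$.

Let $p_0$ be the least number for which $\Lambda_0=\{v\in\Lambda:p(v)\le p_0\}$ has mass at least $\eta$. The distribution $p$ conditioned on $\Lambda_0$ is bounded by both $\sigma_r/\eta$ and $p_0/\eta$. Thus $\sigma_{r+1}(\phi_i)\ge\eta/(Mp_0)$, which gives the conclusion whenever $p(\phi_j)\ge p_0$. By minimality of $p_0$, the remaining nodes of $\Lambda$ have mass less than $\eta$. ∎

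### A.3 A plan for each typical embedding

Fix a typical $\phi$, and take $\kappa\ge2^{2k\lambda}$.

**Step 1: choose a level.** The sets $\{(j,D):j\notin D,\ h(j\mid D)\ge g_j^r\}$ increase with $r$ and have fewer than $r_0$ elements. Two consecutive ones therefore coincide, say at $r$ and $r+1$. Use $\sigma=\sigma_{r+1}$ for single nodes, and write $g_i=g_i^{r+1}$. Then $g_i\le\bar\mu-\delta_i$. By (T4), for every edge $ij$ with $i\in D$ and $j\notin D$,

$$h(j\mid D)\ge g_j\quad\Longrightarrow\quad g_i+h(j\mid D)\le\mu+\lambda.\tag{10}$$

The *cost* of a part $A$ is $\log(1/\sigma(\phi_A))$. It is $g_i$ for a node $i$, $\bar\mu$ for an edge, and $\bar\mu+\delta_j$ for a three-node path with middle node $j$.

**Step 2: partition by duality.** Let $L=\{i:g_i>0\}$. For $A\subseteq L$, define

$$\mathrm{val}(A)=\max\Big\{\sum_{i\in A}x_i:\ 0\le x_i\le g_i,\quad x_i+x_j\le\bar\mu\text{ on the edges of }H[A]\Big\}.$$

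We claim that $A$ has a partition into parts of total cost at most $\mathrm{val}(A)$.

Since $0<g_i\le\bar\mu$, raising negative coordinates to zero preserves the other constraints. We may therefore drop $x\ge0$. By duality, $\mathrm{val}(A)$ is the minimum of

$$\bar\mu\sum_ey_e+\sum_{i\in A}g_i\Big(1-\sum_{e\ni i}y_e\Big)$$

over fractional matchings $y$ of $H[A]$. An extreme fractional matching is supported on a node-disjoint union of edges of weight 1 and odd cycles with weights $1/2$ [4]. Use its weight-1 edges and its uncovered nodes as parts.

An odd cycle contributes $\bar\mu/2$ per node to the minimum. If all its nodes have $\delta_j\ge\bar\mu/2$, use single nodes, each of cost at most $\bar\mu/2$. Otherwise, use a three-node path centered at a node with $\delta_j<\bar\mu/2$, and match the remaining nodes along the cycle. This proves the claim.

**Step 3: remove the nodes that are hard to hit.** Call $I\subseteq L$ *scarce* if there is $x\in\mathbb R^I$ with

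$$0\le x_i\le g_i,\qquad x_i+x_j\le\bar\mu+\lambda\text{ on the edges of }H[I],\qquad\sum_{i\in I}x_i\ge h(I).$$

The empty set is scarce. Let $I$ be a maximal scarce set, with vector $x$. We claim that

$$h(A\mid I)\ge\mathrm{val}(A)\qquad\text{for all }A\subseteq L\setminus I.\tag{11}$$

Otherwise take a minimal violating set $A$ and extend $x$ to it. If $A=\{a\}$, put $x_a=h(a\mid I)<g_a$. If $|A|\ge2$, use an optimal vector for $\mathrm{val}(A)$, and note that minimality gives $x_a\le g_a\le h(a\mid I)$ for each $a\in A$.

In both cases the new coordinates are feasible for $\mathrm{val}(A)$, sum to at least $h(A\mid I)$, and satisfy $x_a\le h(a\mid I)$. For an edge $ia$ with $i\in I$ and $a\in A$, (T1) gives

$$x_i+x_a\le(\bar\mu-\delta_i)+(\delta_i+\lambda)=\bar\mu+\lambda.$$

Thus $I\cup A$ is scarce, a contradiction.

In particular, $h(j\mid I)\ge g_j$ for every $j\notin I$. For $j\in L$ this is (11), and for $j\notin L$ we have $g_j\le0$.

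**Step 4: at most one node was removed.** Suppose $|I|\ge2$. Order the other nodes so that each has a neighbor that is earlier or lies in $I$. For $j\notin I$, put $x_j=h(j\mid D_j)$, where $D_j$ consists of $I$ and the nodes before $j$. The chain rule gives $\sum_{i\in[k]}x_i\ge\log|\mathcal E|$. Consider an edge $ij$.

- If $i,j\in I$, then $x_i+x_j\le\bar\mu+\lambda$.
- If $i\in I$ and $j\notin I$, then (T3) and (10) give $x_i+x_j\le g_i+h(j\mid I)+\lambda\le\mu+2\lambda$.
- If $i,j\notin I$ and $i$ is earlier, then (T2) for $i$ and (T1) for $j$ give $x_i+x_j\le\log m+2\lambda$.

All $x_i$ are nonnegative and all caps are at least 1. Hence $s_i=\max\{1,2^{x_i-2\lambda}\}$ satisfies (2) with $S=I$, and $|\mathcal E|\le2^{2k\lambda}B(m,Q,\tau)$.

Moreover, every $x_i$ is at most $\log\max(\Delta,\tau M)+\lambda$, by (T1) or by $g_i\le\bar\mu$. The two coordinates on an edge meeting $I$ sum to at most $\bar\mu+2\lambda$. Hence $|\mathcal E|\le2^{k\lambda}\tau M\max(\Delta,\tau M)^{k-2}$.

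Together these bounds contradict $|\mathcal E|>\beta$. So $|I|\le1$.

**Step 5: define the plan.** Let $\Pi$ consist of the single nodes outside $L$ and a minimum-cost partition of $L\setminus I$. For $\Gamma\subseteq\Pi$, let $A$ be the union of the parts of $\Gamma$ inside $L$. These parts form a minimum-cost partition of $A$. By Step 2, (11) and (T3), their total cost is at most

$$\mathrm{val}(A)\le h(A\mid I)\le h(A)+\lambda\le h(\cup\Gamma)+\lambda.$$

The other parts have nonpositive cost. Therefore

$$\frac{e(\cup\Gamma)}{|\mathcal E|}\le2^\lambda\prod_{A'\in\Gamma}\sigma(\phi_{A'})\qquad\text{for every }\Gamma\subseteq\Pi.\tag{12}$$

### A.4 Combining the walks

There are $O(1)$ levels and plans. So some family $\mathcal E'$ of $\Omega(|\mathcal E|)$ typical embeddings shares one level and one plan $\Pi$. Substitute $\xi^A=\alpha^A+\zeta^A$ into $\sum_{\phi\in\mathcal E'}w_\Pi(\phi)$ and expand. There is one term for each $\Gamma\subseteq\Pi$:

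$$Y_\Gamma=\sum_a\Big(\prod_{A\in\Gamma}\alpha^A(a_A)\Big)b_a,\qquad b_a=\sum_{\phi\in\mathcal E':\ \phi_{\cup\Gamma}=a}\ \prod_{A\in\Pi\setminus\Gamma}\zeta^A(\phi_A).$$

If $b_a$ has $n_a$ summands, then $\|b_a\|=O(n_a)$, by (9) and independence of the walks.

By (9), the Gram matrix of $\alpha^A$ is at most $O(1)\operatorname{diag}(1/\sigma)$ in the positive semidefinite order. The Gram matrix of the products over $\Gamma$ is the Kronecker product of these matrices, so it obeys the product bound. The $b_a$ depend only on the other walks. Expanding them in an orthonormal basis and applying the bound in each coordinate gives

$$\|Y_\Gamma\|^2=O\Big(\sum_a\frac{n_a^2}{\prod_{A\in\Gamma}\sigma(a_A)}\Big)=O\Big(|\mathcal E|\sum_an_a\Big)=O(|\mathcal E'|^2),$$

where the middle step uses (12). Summing the at most $2^k$ norms and enlarging $\kappa$ proves Lemma 2. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

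**Lemma 11.** *For an integer $Q\in[\tau,m]$, Algorithm 1 takes $O(\epsilon^{-4}Q)$ steps. With probability at least $0.9$, its error is at most $\beta+\frac\epsilon2\max\{t,|\mathcal F|\}$.*

*Proof.* **Cost.** There are $O(\epsilon^{-4})$ walks, of which $O(\epsilon^{-2})$ need a stationary start. Give each of these a burn-in of $O(\tau\log(2/\epsilon))$ steps from the seed. The run can then be coupled with an exactly stationary one, except with probability $0.01$. We analyze the stationary run.

**The cutoff.** By Markov's inequality, $T=O(\max\{t,|\mathcal F|\})$ with probability at least $0.99$. If $|\mathcal F|>\beta$, apply Lemma 2 to $\mathcal F$. The Paley–Zygmund inequality gives a plan with

$$\Pr[Z_\Pi\ge|\mathcal F|/(2\kappa)]\ge1/(4\kappa).$$

In this case $T\ge4\kappa|\mathcal F|$ with probability at least $0.99$. Condition on a value of $T$ with these properties.

**Few embeddings are lost.** We claim that $\mathcal E=\{\phi:\theta(\phi)<1/2\}$ has at most $\beta$ members. Otherwise $|\mathcal F|>\beta$, and Lemma 2 applied to $\mathcal E$ provides $\mathcal E'$ and $\Pi$. Let $W$ be the average of $w_\Pi(\phi)$ over $\mathcal E'$. By (6), Cauchy–Schwarz and Markov's inequality,

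$$\frac1{|\mathcal E'|}\sum_{\phi\in\mathcal E'}(1-\theta_\Pi(\phi))=\mathbb E\big[W\,\mathbf 1\{Z_\Pi>T\}\big]\le\sqrt{\kappa|\mathcal F|/T}\le\frac12.$$

So some $\phi\in\mathcal E$ has $\theta(\phi)\ge1/2$, a contradiction.

**The score.** By (6), a trial selects $\phi$ with probability $\theta(\phi)/(JT)$. If $\hat\theta$ were exact, the mean score would be

$$\sum_\phi\min\{1,2\theta(\phi)\}\in\big[|\mathcal F|-\beta,\ |\mathcal F|\big].$$

The map $x\mapsto1/\max\{x,1/2\}$ is 4-Lipschitz. Also $\theta(\phi)\le J$ and $\mathbb E|\hat\theta-\theta(\phi)|\le\sqrt{J/n}$. Using $\hat\theta$ therefore changes the mean by $O(|\mathcal F|/\sqrt n)$.

Scores are independent and lie in $[0,2JT]$. By Chebyshev's inequality, their average is within $O(T/\sqrt n)$ of its mean with probability at least $0.99$. The choice of $n$ finishes the proof. ∎

*Proof of Theorem 3.* If $Q>m$, reading the graph takes at most $m+1=O(Q)$ calls. Otherwise $2Q_H\le m$, so $B(m,2Q_H,\tau)<t$ by (3). Lemma 1(a), with $K=Q/(2Q_H)\ge2\kappa/\epsilon$, gives $\beta\le\epsilon t/2$. Apply Lemma 11. ∎

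*Proof of Corollary 4.* Theorem 3 handles the numerator. For the denominator, take $Q=\lceil\tau m/(\epsilon t_0^{1/(k-1)})\rceil$, and read the whole graph if $Q>m$.

Each connected $k$-node subgraph is determined by a spanning tree, so $C^k\le m^{k-1}$ and $Q\ge\tau$. Also $\binom\Delta{k-1}\le C^k$, so $\Delta\le k(C^k)^{1/(k-1)}$. Since $\tau M\le\epsilon(C^k)^{1/(k-1)}$, the second expression in Lemma 2 gives $\beta=O(\epsilon C^k)$ for every $k$-node graphlet.

Run Algorithm 1 with threshold 1 for each of these graphlets. Take medians of $O(1)$ runs so that all estimates succeed together. By Lemma 11, the estimated counts sum to $(1\pm O(\epsilon))C^k$. Rescale $\epsilon$. ∎

## Appendix C. Proofs for Section 4

We use two bounds on $B_S$. If $y$ is a fractional perfect matching of $H$, then

$$B_S\le\prod_e\mathrm{cap}(e)^{y_e}.\tag{13}$$

If $|S|=2$ and $Q\le\sqrt m$, taking $s_i=\sqrt m/Q$ on $S$ and $s_i=\sqrt m$ elsewhere gives

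$$B_S\ge m^{k/2}/Q^2.\tag{14}$$

### C.1 Proof of Lemma 5

By union and Chernoff bounds, a uniformly random graph on $[k]$ has the following two properties with probability $1-o(1)$. Every independent set has at most $3\log k$ nodes. For any three nodes, each of the eight patterns of adjacency to them is shown by at least $k/10$ other nodes.

For large $k$, these properties give (G1), connectivity and (G2). The graphs in (G3) have minimum degree at least $k/10$, so each of their independent sets has at least as many neighbors as members. This condition is equivalent to having a fractional perfect matching [17, Chapter 6].

Finally, the number of isomorphism classes of $k$-node graphs is $(1+o(1))2^{\binom k2}/k!$ [7, Chapter 9], and each class contains at most $k!$ labeled graphs. So almost all classes are generic. ∎

### C.2 Proof of Lemma 6

Call $H$ *twin-free* if no two nonadjacent nodes have the same neighbors. Cliques, cycles of length at least 5, and generic graphlets are twin-free.

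**Hiding by missing edges.** This construction attains $B_S$ if $S=[k]$, or if $H$ is twin-free and $S$ contains an edge. Take an optimal vector $s$ and put $q=\lceil Q\rceil$.

For $i\notin S$, create a class of $\lceil s_i\rceil$ nodes. For each $i\in S$ with a neighbor outside $S$, create a class of $q$ groups of $\lceil s_i\rceil$ nodes, and put group $y$ in $U_y$. For each edge of $H$ not inside $S$, join the two classes completely. By (2), the resulting graph $F$ has $O(m)$ edges.

If $S=[k]$, then $F$ is empty. Otherwise, nodes in one class are nonadjacent twins, so an embedding would use at most one node per class. It would then have fewer edges than $H$. Thus $F$ has no embedding.

To form $F_y$, add to $U_y$ a group of $\lceil s_i\rceil$ new nodes for each remaining $i\in S$. Join the groups in $U_y$ completely along the edges inside $S$. This adds $O(\tau M)$ edges and creates at least $\prod_is_i$ embeddings.

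This settles cliques. It also settles the 4-cycle and the diamond, where $S=[k]$ attains $B$ (Appendix D).

**Reduction to one remaining case.** Let $H$ be a longer cycle or generic, and suppose an independent set $S$ attains $B$. Shrinking such a set only relaxes (2), so we may take $S=\{a,b\}$. A fractional perfect matching puts total weight 2 on the edges meeting $S$. Hence (13) gives $B_S\le m^{k/2}/Q^2$. If $Q\le\sqrt m$, then by (14) any edge of $H$ also attains $B$, and we are done. Assume $Q>\sqrt m$.

For the cycle $1,2,\dots,k$, use the edge $\{1,2\}$ instead. Put $s_i=1$ for odd $i$ and $s_i=m$ for even $i$, except that $s_2=M$ and, when $k$ is even, $s_k=M$. This vector is feasible and has product at least $m^{k/2}/Q^2$. So the first construction applies again.

**Hiding by an extra edge.** Now let $H$ be generic. Let $N$ be the set of nodes adjacent to $a$ or $b$, and put $R=[k]\setminus(N\cup\{a,b\})$. By (G1), choose distinct common neighbors $c,c'$ of $a$ and $b$. Feasibility gives $s_as_c\le M$, $s_bs_{c'}\le M$, and $s_i\le M$ for the other $i\in N$. Together with (G3), this yields

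$$B_S\le M^{|N|}m^{|R|/2}.$$

Put $\bar M=\lceil M\rceil$ and $r=\lceil\sqrt m/M\rceil$. Index the hiding places by $y=(y_1,y_2,y_3)\in[r]\times[r]\times[\bar M]$. Their number is between $Q$ and $8Q$. Create the following independent classes:

- For $a$ and $b$, one node $a_y$ and one node $b_y$ for each $y$.
- For each of $c$ and $c'$, $r$ groups of $\bar M$ nodes.
- For every other member of $N$, $\bar M$ nodes.
- For every member of $R$, $\lceil\sqrt m\rceil$ nodes.

Join $a_y$ and $b_y$ to group $y_1$ of $c$ and to group $y_2$ of $c'$. Join $a_y$ to $b_{y'}$ exactly when $(y_1,y_2)=(y'_1,y'_2)$. For every edge of $H$ other than $ac,bc,ac',bc'$, join the two classes completely.

The $O(Q)$ nodes $a_y,b_y$ have degree $O(M)$, and all other classes have size $O(\sqrt m)$. So this graph $F$ has $O(m)$ edges. Let $U_y=\{a_y,b_y\}$. Deleting the single edge $a_yb_y$ creates at least $M^{|N|}m^{|R|/2}$ embeddings.

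It remains to show that $F$ has no embedding. Two nodes of one class can be distinguished only by nodes in the classes of $a,b,c,c'$, and these induce a 4-colorable graph. By (G2), an embedding must therefore use exactly one node of each class.

Such a choice induces $H+ab$ with some of the five edges $ab,ac,bc,ac',bc'$ removed. To match the number of edges of $H$, exactly one must be missing. But in $F$ the presence of any four forces the fifth. ∎

### C.3 Proof of Theorem 7

**Parameters.** Put $m'=m/K$, $\tau'=\tau/K$, $Q'=\max\{\tau',Q_H/K^{2k}\}$ and $M'=m'/Q'$. Then $1\le\tau'\le Q'\le m'$. We have $B(m',Q',\tau')\ge t$. When $Q'=\tau'$ this follows from $t\le(m')^\rho$, and otherwise from the two parts of Lemma 1.

Take a hiding scheme for $(m',Q',\tau')$, discarding any isolated new nodes. The implicit constants below do not depend on $K$.

**The graphs.** A *tether* is a path with $k$ new internal nodes. Build $G_0$ from $F$ by adding a hub $z$ and gates $z_1,\dots,z_q$. Join each node $v$ of $F$ to the hub by $\deg_F(v)$ tethers. Join each gate to the hub by $\lceil M'\rceil$ tethers.

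For each $y$, form two graphs from $G_0$.

- In $G_y^+$, replace $F$ by $F_y$. For each added edge, join each of its endpoints to $z_y$ by a tether.
- In $G_y^-$, keep $F$.

In both graphs, attach leaves to $z_y$ so that there are exactly $b$ more edges than in $G_0$, where $b=O(\tau'M')$ is the same for all $y$.

So far each graph has $O(m')$ edges, which is at most $m/2$ for large $K$. Attach the same leaves to the hub in all the graphs, including $G_0$, so that every $G_y^\pm$ has exactly $m$ edges. These graphs are connected and have $\pi(z)\ge1/4$. The seed is $z$.

**Counts.** The graph $G_y^+$ contains $F_y$ as an induced subgraph, so it has at least $t$ embeddings. Since $H$ has minimum degree at least 2, an embedding uses no leaf. If it used an internal node of a tether, it would use the whole tether, which is too long. Hence it uses neither the hub nor a gate. So $G_y^-$ has no embedding.

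**Mixing time.** At every node of $F$ or $F_y$, at least half of the edges begin tethers. Thus, from any node, the walk reaches $z$ or $z_y$ within $k+1$ steps with probability $\Omega(1)$. At $z_y$, a fraction $\Omega(1/\tau')$ of the edges begin tethers to the hub. So for some $s=O(\tau')$, the walk hits $z$ within $s$ steps with probability at least $1/2$ from every start.

The spectrum is nonnegative, so $P^j(z,z)\ge\pi(z)\ge1/4$ for all $j$. Therefore $P^s(v,z)\ge1/8$ for all $v$. By coupling, the variation distance after $16s$ steps is at most $(7/8)^{16}<1/8$. For large $K$, the mixing time is at most $\tau$.

**Indistinguishability.** Suppose a crawler makes at most $n<q/3$ calls. Run it on $G_0$ for at most $n$ calls, and choose $y$ uniformly. The sets $U_y\cup\{z_y\}$ are disjoint, so it queries the chosen set with probability at most $n/q$.

If it does not, its executions on $G_0$, $G_y^+$ and $G_y^-$ coincide, because all other nodes of $G_0$ have the same lists in the three graphs. For some $y$, its output distributions on $G_y^+$ and $G_y^-$ are therefore at variation distance less than $1/3$.

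It cannot distinguish these two graphs with success probability $2/3$ on each. An estimate satisfying (1) with $\epsilon<1/2$ would do so, by comparison with $t/2$. Hence at least $q/3\ge Q_H/(3K^{2k})$ calls are needed. ∎

## Appendix D. Computation of Table 1

Throughout, $M\le\tau M\le m$. Every graphlet in the table has a fractional perfect matching, so $B_{[k]}=(\tau M)^{k/2}$. By (13), this value also bounds $B_S$ whenever some fractional perfect matching uses only edges meeting $S$.

**Three and four nodes.** In a triangle, every edge meets $S$. In a graphlet with a spanning 4-cycle, one of the two perfect matchings of that cycle has both edges meeting $S$. So $B=(\tau M)^{k/2}$.

**Cliques with $k\ge5$.** Let $j=|S|$. If $j\ge k/2$, spread the unit weight of each outside node evenly over its edges to $S$, and complete the matching inside $S$. This gives $B_S\le(\tau M)^{k/2}$.

If $2\le j<k/2$, the same construction with the sides exchanged gives $B_S\le m^{k/2}/Q^j$. Covering $H$ by $k-j$ edges between $S$ and its complement gives $B_S\le M^{k-j}$. Both bounds are largest at $j=2$. There, the first is attained for $Q\le\sqrt m$, by (14). The second is attained for $Q\ge\sqrt m$, by taking $s_i=1$ on $S$ and $s_i=M$ elsewhere. Hence

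$$B=\max\big\{(\tau M)^{k/2},\ \min(M^{k-2},\ m^{k/2}/Q^2)\big\}.$$

**The 5-cycle.** If $S$ meets every edge, then $B_S\le(\tau M)^{5/2}$. Up to symmetry, the other sets are $\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$.

For each of them, (13) with all weights $1/2$ gives $B_S\le mM\sqrt{\tau M}$. Each also has two disjoint edges of cap $M$, so $B_S\le mM^2$. For $S=\{1,2\}$, the smaller of these bounds is attained by

$$s_1=s_2=\min\{\sqrt{\tau M},M\},\qquad s_3=s_5=M/s_1,\qquad s_4=ms_1/M.$$

Hence

$$B=\max\big\{(\tau M)^{5/2},\ mM\min(\sqrt{\tau M},M)\big\}.$$

Substituting $M=m/Q$ and solving $B\ge t$ for $Q$ gives Table 1. ∎
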